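# Skip Context Tree Switching Can Beat All of Its Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Skip Context Tree Switching (SkipCTS) is guaranteed to predict almost as well as the best $K$-skip prediction suffix tree. We ask whether it can predict better than that tree when the source is stationary and the tree models it exactly. Without skips it cannot. On every ergodic Markov source we determine, to within one, the coefficient of $\log n$ in the redundancy of Context Tree Switching, and it is never below that of Context Tree Weighting. With a single skip it can, by an exponential factor. On certain record-aligned sources with $L$ parameters, a sufficiently deep SkipCTS has coefficient at most $(1+\varepsilon)L/2$, within a factor $1+\varepsilon$ of Rissanen's lower bound. Every $K$-skip tree, and every Bayesian mixture of such trees, has coefficient at least $2^{\varepsilon L/7-K}$. At depth $D$ the advantage can be a factor of order $\log D/\log\log D$.

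## 1. Introduction

Context Tree Weighting (CTW, Willems et al., 1995) predicts a sequence with a Bayesian mixture of prediction suffix trees. Context Tree Switching (CTS, Veness et al., 2012) replaces the mixture at each node by a switching rule. SkipCTS (Bellemare et al., 2014) further allows each path of a tree to pass over $K$ runs of context variables. Bellemare et al. prove that SkipCTS loses at most $(\ell+1)\log n+O(1)$ to any such tree that reads at most $\ell$ variables per prediction. They also evaluate SkipCTW, the Bayesian mixture of the same trees.

In these guarantees switching appears as a cost. It is expected to pay off when the best model changes over time, because the source changes or because larger models overtake smaller ones (van Erven et al., 2012). A stationary source that some tree fits exactly offers neither opportunity in the long run. One would therefore expect weighting to be at least as good there.

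Our main result is that this expectation fails once skipping is allowed. Consider a file of fixed-length records. A tree can find its position in the current record by skipping to any earlier record and inspecting the headers there. In doing so it must read the irrelevant data between the headers, which multiplies its leaves. Different earlier records thus give many correct but oversized trees whose superfluous estimation errors are asymptotically independent. A Bayesian mixture pays for all the leaves of one tree. Switching averages the errors away.

We prove this for the unmodified algorithm (Theorem 2). For the sources of Section 4, the resulting bound is exponentially smaller than anything a comparison with a single tree can give. We also prove that skipping is essential: for $K=0$, switching is worse than weighting to first order on every source that has memory (Theorem 1).

## 2. Background

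The alphabet is binary and logarithms are natural. Fix a depth $D$ and let $z_t:=(x_{t-1},\dots,x_{t-D})$ be the *state* at time $t$. A *source* $\mu$ is a stationary process whose states form an irreducible, possibly periodic, Markov chain on their support. We write $\mu(z)$ for the stationary law, $\mu(f)$ for the mean of a function $f$ under it, and $\theta(z)$ for the probability of a 1 in state $z$. The state $z_1$ is given to the predictor. The *redundancy* of a predictor $\xi$ and its *coefficient* are

$$R_n(\xi):=\mathbb E\log\frac{\mu(x_{1:n}\mid z_1)}{\xi(x_{1:n}\mid z_1)},\qquad \lambda(\xi):=\limsup_{n\to\infty}\frac{R_n(\xi)}{\log n}.$$

The letter $C$ denotes absolute constants. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the source and on all fixed parameters, but not on time.

### 2.1. Skip Trees

A *context* $c$ specifies the symbols at a set of lags. We write $|c|$ for its largest lag and $\kappa(c)$ for the number of maximal runs of unspecified lags below $|c|$. Time $t$ *visits* $c$ if $z_t$ matches $c$, an event of probability $p_c$. Contexts with $p_c=0$ are ignored throughout, including when leaves are counted. A context is *pure* if $\theta(z)$ is constant on it.

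Each context carries a KT estimator $\rho_c$ (Krichevsky & Trofimov, 1981). If $n_c(t)$ visits precede time $t$ and $y$ of them produced a 1, its forecast is $k_c(t):=(y+\frac12)/(n_c(t)+1)$. For an interval of times, $\rho_c[a,b)$ is the product of the conditional probabilities that $\rho_c$ gives to the symbols at the visits in $[a,b)$. We use the same notation for other predictors attached to $c$, and $\mu_c[a,b)$ for the true probabilities.

A *$K$-skip tree* $T$ is a decision tree that reads lags in increasing order and has $\kappa(c)\le K$ at every node. It predicts with $\psi_T:=\prod_c\rho_c$, the product being over its leaves. It reads $\ell_T(z)$ variables in state $z$. We call $T$ *correct* if its leaves are pure, and let $m_K$ be the least number of leaves of a correct $K$-skip tree of depth at most $D$.

### 2.2. Skip Context Tree Switching

SkipCTS keeps a predictor $\xi_c$ at each context and outputs the one at the root. If $|c|=D$ then $\xi_c=\rho_c$. Otherwise $\xi_c$ is a weighted average of the *base option* $\rho_c$ and $r(c)$ *reading options*, where $r(c)=1$ if $\kappa(c)=K$ and $r(c)=D-|c|$ if not. Reading option $l\in\{0,\dots,r(c)-1\}$ reads lag $|c|+l+1$ and defers to the matching child.

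After a visit at time $t$ the weights are updated by Bayes' rule. Each option then keeps a fraction $t/(t+1)$ of its weight and shares the rest equally among the others. We allow any positive initial weights that sum to one. CTS is the case $K=0$, and SkipCTW is obtained by omitting the sharing step.

For a tree $T$ rooted at $c$, let $\pi_T(t)$ be the product of the weights, just before time $t$, of the options that $T$ uses. The forecast of $\xi_c$ is the $\pi(t)$-average of the forecasts of the trees. Discarding all weight that is shared after time $a$ gives, by induction on depth,

$$\xi_c[a,b)\ \ge\ \sum_T\pi_T(a)\,\psi_T[a,b)\prod_{t\in[a,b)\text{ visiting }c}\Big(\frac t{t+1}\Big)^{\ell_T(z_t)+1}.\tag{1}$$

The induction can be stopped early. That is, the term of a single tree remains a lower bound if, at some leaves $d$, we replace $\rho_d$ by $\xi_d$ and omit the base weight.

### 2.3. Standard Estimates

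Let $P$ be the transition matrix of the states. Every function $f$ can be written as $f-\mu(f)=Hf-PHf$ with $H$ linear, and the same holds for the chain $(z_t,x_t)$. By Azuma's inequality, a sum of $f$ over an interval $I$ therefore deviates from its mean by more than $y$ with probability $O(e^{-\Omega(y^2/|I|)})$.

An event is *negligible* if its probability is $O(t^{-A})$ for every $A$. We write $Y_t=\tilde O(y_t)$ if $|Y_t|\le y_t(\log t)^{O(1)}$ outside a negligible event. Thus

$$n_c(t)=p_ct+\tilde O(t^{1/2}),\qquad k_c(t)=\theta_c+\tilde O(t^{-1/2}),$$

where $\theta_c$ is the mean of $\theta$ on $c$. All forecasts at time $t$ lie in $[\frac1{2t},1-\frac1{2t}]$, and all weights are $\Omega(1/t)$. Negligible events therefore contribute $O(1)$ to the cumulative losses below.

If $c$ is pure, then

$$\log\frac{\rho_c[1,t)}{\mu_c[1,t)}=-\tfrac12\log t+Y_c(t),\qquad \sup_t\mathbb E\,Y_c(t)^2<\infty.\tag{2}$$

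If moreover $0<\theta_c<1$, then $Y_c(t)-S_c(t)^2/(2t)$ converges in probability to a constant, where

$$S_c(t):=\sum_{s<t\text{ visiting }c}\frac{x_s-\theta_c}{\sqrt{p_c\theta_c(1-\theta_c)}}.$$

Both facts come from Stirling's formula. It expresses the left side of (2) as $n_c\mathrm{KL}(\hat\theta\|\theta_c)-\frac12\log n_c$ plus a bounded, convergent term, where $\hat\theta$ is the empirical frequency. The moment bound uses $\mathrm{KL}\le\chi^2$ and $\mathbb E S_c(t)^4=O(t^2)$.

An incorrect tree loses $\Omega(n)$ to $\mu$ outside a negligible event. The logarithm of a finite mixture is within $O(1)$ of that of its largest component. Hence (2) gives

$$R_n(\mathrm{SkipCTW})=\tfrac12m_K\log n+O(1),\tag{3}$$

and no $K$-skip tree or fixed mixture of such trees has a smaller coefficient.

We also need an averaging device from stochastic approximation (Benveniste et al., 1990).

**Lemma 1.** *Let $F_t$ be uniformly bounded random functions of the state, with $F_t$ determined by the symbols before time $t$. If $\sum_t\mathbb E\|F_{t+1}-F_t\|_\infty<\infty$, then*
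$$\sum_{t\le n}\mathbb E F_t(z_t)=\sum_{t\le n}\mathbb E\,\mu(F_t)+O(1).$$

*Proof.* The $t$-th terms differ by $\mathbb E[HF_t(z_t)-HF_t(z_{t+1})]$. These differences telescope, up to the summable errors $\mathbb E\|H(F_{t+1}-F_t)\|_\infty$. □

## 3. Switching on Stationary Sources

We begin with the intuition. Each superfluous leaf of a correct tree costs about $1/(2t)$ at time $t$, through the variance of its estimate. Averaging $N$ trees with independent superfluous errors would divide this cost by $N$. Bayesian weights do not stay balanced, because the noise accumulates in them. SkipCTS redistributes weight at a constant rate per unit of $\log t$, which is the time scale on which this noise accumulates.

To make this a proof we must control what a switch delivers. Switching to a reading option does not select a tree. It selects whatever mixture of trees that option currently holds. Lemmas 2 and 3 describe these mixtures and also settle the case $K=0$. Lemma 4 shows that record sources need large trees, Lemma 5 quantifies the averaging, and Theorem 2 bounds the redundancy of SkipCTS.

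### 3.1. Nodes With No Skips Left

Let $\kappa(c)=K$ and $|c|<D$, so that $c$ has two options. Let $q$ be one of them. Write $\nu_t$ for the odds against $q$ before time $t$, and $\hat\nu_t$ for these odds after the Bayes step at time $t$. Away from visits the odds do not change. At a visit,

$$\nu_{t+1}=\frac{t\hat\nu_t+1}{t+\hat\nu_t}\le\min\Big(t,\ \hat\nu_t+\frac1t\Big).\tag{4}$$

The unnormalised weight of $q$ is multiplied at that visit by $q(x_t\mid x_{<t})(t+\hat\nu_t)/(t+1)$. Therefore

$$\log\frac{\xi_c[1,n]}{q[1,n]}=\log\frac{1+\nu_{n+1}}{1+\nu_1}+\sum_{t\le n\text{ visiting }c}\Big[\log\frac t{t+1}+\log\Big(1+\frac{\hat\nu_t}t\Big)\Big].\tag{5}$$

**Lemma 2.** *Suppose that $\kappa(c)=K$, that $c$ is impure, and that all its descendants at depth $D$ are pure. Let $q$ be its reading option. Then*
$$\mathbb E\log(1+\nu_t)\to0\qquad\text{and}\qquad\sum_t\mathbb E\log(1+\hat\nu_t/t)<\infty.$$

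*Proof.* We show, by induction from the deepest impure nodes upwards, that for every $\varepsilon>0$ there is a $\delta>0$ with

$$\Pr(\hat\nu_t\ge y)=O\big(t^{-1-\delta}+t^{-1+\varepsilon}/y\big)\quad\text{uniformly in }y>0.\tag{6}$$

The bound is trivial for $y\le2/t$, and by (4) it passes from $\hat\nu_t$ to $\nu_{t+1}$.

Unrolling (4) gives

$$\hat\nu_t\le O(1)\sum_{a=1}^t\frac1a\,\frac{\rho_c[a,t]}{q[a,t]}.$$

Let $Q_a$ be the product of the quantities $1+\nu_a$ over the impure proper descendants of $c$, and let $d$ range over the first pure descendants. Stopping (1) at the latter gives

$$q[a,t]\ge\Big(\frac a{t+1}\Big)^DQ_a^{-1}\prod_d\xi_d[a,t].$$

At time $s$ the forecast of $\xi_d$ is $\theta_d+\tilde O(s^{-1/2})$, since it is an average of KT forecasts with this property.

First let $t-a>\log^3t$. The following estimates hold for all such $a$ outside a negligible event. We have $\log Q_a=O(\log t)$, and times before $\sqrt t$ cost $O(\sqrt t\log t)$ in total. Hence $\log(\mu_c[a,t]/q[a,t])\le o(t-a)$. On the other hand, $k_c$ converges to $\theta_c\in(0,1)$, and this constant forecast has positive mean excess loss because $c$ is impure. Concentration gives $\log(\rho_c[a,t]/\mu_c[a,t])\le-\Omega(t-a)$. These values of $a$ thus contribute $O(t^{-2})$ to $\hat\nu_t$.

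Now let $t-a\le\log^3t$. Outside a negligible event, $q[a,t]\ge\mu_c[a,t]/(2Q_a)$. The induction hypothesis and a union bound give $Q_a\le t^{\varepsilon/2}$ for all these $a$, except with probability $O(t^{-1-\delta})$ for some $\delta>0$. Each ratio $\rho_c[a,t]/\mu_c[a,t]$ has mean at most one. Markov's inequality now proves (6).

Integrating (6) with $\varepsilon=1/2$ gives $\mathbb E\min(1,\nu_t)=O(t^{-1/3})$ and $\mathbb E\min(1,\hat\nu_t/t)=O(t^{-1-\delta'})$ for some $\delta'>0$. Both odds are always $O(t^2)$, so replacing $\min(1,y)$ by $\log(1+y)$ costs a factor $O(\log t)$. □

At a pure node the reading option is harmless but useless. For a nonnegative sequence write

$$\langle y_t\rangle:=\limsup_{n\to\infty}\frac1{\log n}\sum_{t\le n}\frac{y_t}t.$$

Let $\omega_t$ be the total weight $\pi_T(t)$ of the trees rooted at $c$ that have at least two leaves.

**Lemma 3.** *If $\kappa(c)=K$ and $c$ is pure, then*
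$$-O(1)\le\mathbb E\log\frac{\rho_c[1,n]}{\xi_c[1,n]}\le p_c\log n+O(1).\tag{7}$$
*If also $0<\theta_c<1$, then $\langle-\mathbb E\log(1-\omega_t)\rangle\le Cp_c^{1/8}$.*

*Proof.* The upper bound in (7) is (1) for the tree consisting of $c$ alone. If $\theta_c\in\{0,1\}$, no descendant has more visits than $c$, so none gives the certain symbol a larger probability. Then $\xi_c\le\rho_c$ and we are done. Assume from now on that $\sigma^2:=\theta_c(1-\theta_c)>0$.

Let $k_c(t)+\Delta_t(z)$ be the forecast that $\xi_c$ would make at time $t$ in state $z$, with $\Delta_t=0$ outside $c$. Then $\Delta_t=\tilde O(t^{-1/2})$. The leaves $d$ of any tree rooted at $c$ satisfy $\sum_dn_d(k_d-k_c)=O(1)$, because their counts add up to those of $c$. Replacing $n_d/t$ by $p_d$ and averaging over trees gives

$$\mu(\Delta_t)=\tilde O(1/t).\tag{8}$$

By Taylor expansion, the conditional expected excess loss of $\xi_c$ over $\rho_c$ at time $t$ is $F_t(z_t)+\tilde O(t^{-3/2})$, where

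$$F_t:=\frac{\Delta_t^2+2\Delta_t\,(k_c(t)-\theta_c)}{2\sigma^2}.$$

In one step, each weight at or below $c$ changes by $\tilde O(t^{-1/2})$ and each KT forecast by $\tilde O(1/t)$. So $\Delta_t$ changes by $\tilde O(1/t)$ and $F_t$ by $\tilde O(t^{-3/2})$. Lemma 1 applies, and (8) makes the cross term summable:

$$\mathbb E\log\frac{\rho_c[1,n]}{\xi_c[1,n]}=\frac1{2\sigma^2}\sum_{t\le n}\mathbb E\,\mu(\Delta_t^2)+O(1).\tag{9}$$

This completes the proof of (7).

For the last claim, consider the first node at or below $c$ that has two children. If there is none, then $\omega_t=0$. Otherwise let the children have probabilities $p_0,p_1$ and KT forecasts $k_0,k_1$. The argument for (8) shows that the conditional mean of $\Delta_t$ on child $j$ is $\omega_t(k_j-k_c)+\tilde O(1/t)$. Hence

$$\mu(\Delta_t^2)\ge\frac{\sigma^2\omega_t^2X_t^2}t-\tilde O(t^{-3/2}),\qquad X_t:=(k_1-k_0)\sqrt{\frac{tp_0p_1}{p_c\sigma^2}}.$$

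By (7) and (9), $\langle\mathbb E\,\omega_t^2X_t^2\rangle\le2p_c$. The martingale central limit theorem shows that $X_t$ is asymptotically standard normal. Using $\omega_t\le\mathbf 1\{|X_t|\le y\}+\omega_t|X_t|/y$ with $y=p_c^{1/4}$, we obtain

$$\langle\mathbb E\,\omega_t\rangle\le3p_c^{1/4}.\tag{10}$$

It remains to control values of $\omega_t$ near one. Let $\nu_t$ be the odds against the base option, so that $1-\omega_t\ge1/(1+\nu_t)$. By (5) and (7),

$$\mathbb E\sum_{t\le n\text{ visiting }c}\log(1+\hat\nu_t/t)\le p_c\log n+O(1).$$

Put $\gamma_t:=\min(\nu_t,t^{1/4})$. Since $\hat\nu_t=\nu_t(1+\tilde O(t^{-1/2}))$, each summand is at least $(1-o(1))\gamma_t/t$ outside a negligible event. By (4), the increments of $\gamma_t/t$ are $\tilde O(t^{-5/4})$. Lemma 1, applied to $\gamma_t/t$ times the indicator of $c$, now gives $\langle\mathbb E\gamma_t\rangle\le1$.

For large $t$ we have $\nu_t\le t$, and hence $\log^2(1+\nu_t)\le C\gamma_t$. Finally,

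$$-\log(1-\omega_t)\le2\omega_t+\mathbf 1\{\omega_t>\tfrac12\}\log(1+\nu_t).$$

The claim follows from (10) and the Cauchy–Schwarz inequality. □

**Theorem 1.** *For any source, let $T$ be its smallest correct tree without skips, and let $\bar\ell:=\mu(\ell_T)$. Then*
$$\Big(\frac{m_0}2+\bar\ell\Big)\log n-O(1)\ \le\ R_n(\mathrm{CTS})\ \le\ \Big(\frac{m_0}2+\bar\ell+1\Big)\log n+O(1).$$

*Proof.* The internal nodes of $T$ are the impure contexts. By (5) and Lemma 2, the expected loss of $\xi_c$ at such a node exceeds the total expected loss of its children by $p_c\log n+O(1)$. These $p_c$ sum to $\bar\ell$. At the leaves, whose $p_c$ sum to one, apply (2) and (7). □

Veness et al. (2012, Theorem 3) bound the cost of switching by $(\max_z\ell_T(z)+1)\log n$. Theorem 1 replaces the maximum depth by the mean depth and shows that the mean depth is actually paid. By (3), CTS has a larger coefficient than CTW whenever the source has memory.

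### 3.2. Record Sources

Fix $L\ge2$, a cell length $M\ge7$, distinct parameters $\theta_1,\dots,\theta_L\in(0,1)$, and a *header word* $h\in\{0,1\}^L$ whose cyclic shifts are distinct. A *record* has length $B:=LM$ and consists of $L$ cells. Cell $j$ is

$$h_j\;\,0\,1\,1\,0\;\,b_j\;\,0^{M-6},$$

where the *payload* $b_j$ is Bernoulli$(\theta_j)$, independently of all other payloads. A *record source* concatenates such records, with a uniformly random offset.

The payloads are exactly the symbols preceded by $110$. Any $2B$ consecutive symbols reveal the offset, so this is a source in our sense for every $D\ge2B$.

Suppose that the next symbol is the payload of cell $J$. Then lag $5+jM$ holds the header $h_{J-j}$, with indices modulo $L$. The lags $M,2M,\dots$ hold earlier payloads. All other lags hold constants that do not depend on $J$.

Let $w_J$ be the number of headers $h_J,h_{J-1},\dots$ that must be read, in this order, to determine $J$. Define

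$$w:=\max_Jw_J\le L,\qquad m:=\sum_{J=1}^L2^{w_J-1}.$$

**Lemma 4.** *If $h$ contains $g$ ones, then $m_K\ge2^{\lfloor(L-1)/g\rfloor-K-1}$ for every $K$ and every $D\ge2B$.*

*Proof.* Put $s:=\lfloor(L-1)/g\rfloor$. Walk down a correct tree as if at a payload time. Answer each constant lag with its value, each header lag with 0, and each payload lag with a fair coin. Stop after $s$ headers.

Each header answer excludes at most $g$ values of $J$. Before we stop, at least two values remain, so the current node is impure and is not a leaf. When we stop, at least one value remains, so the node has positive probability.

The lags read form at most $K+1$ intervals. Consecutive headers within an interval enclose a payload, so at least $s-K-1$ coins were tossed. There are thus at least $2^{s-K-1}$ disjoint stopping nodes, each with a leaf at or below it. □

### 3.3. Redundancy Analysis

Let $K\ge1$ and $M\ge2K+7$. Let $c^*$ be the context with values $0,1,1$ at lags $1,2,3$ and zeros at the $K-1$ lags $7,9,\dots,2K+3$. It is visited exactly at payload times, and it has one skip left.

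Put $N:=\lfloor D/B\rfloor-1$. For $1\le i\le N$, let $q_i$ be the option at $c^*$ that reads lag $iB+5$. Let $T_i$ be the tree rooted at $c^*$ that takes this option and then reads consecutive lags until $J$ is determined. Write $\psi_i$ for its predictor.

The tree $T_i$ has depth at most $D$ and has $m$ leaves. Each leaf specifies $J$ and $w_J-1$ payloads, and has probability at most $1/B$. Different trees read different payloads. Given $J$, their leaves are therefore independent.

The next lemma says that, over a limited stretch of time, an average of these trees pays for $L$ parameters in place of $m$.

**Lemma 5.** *Suppose that $v_0>0$ and $\log N\ge16(1+mv_0)$. Let $G\subseteq\{1,\dots,N\}$ have size $\lceil N/2\rceil$ and be determined by the symbols before time $a$. As $a\to\infty$, uniformly in $G$ and in $a<b\le(1+v_0)a$,*
$$-\mathbb E\log\Big(\frac1N\sum_{i\in G}\frac{\psi_i[a,b)}{\mu_{c^*}[a,b)}\Big)\le\frac L2\log\frac ba+C+o(1).$$

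*Proof.* It suffices to treat sequences along which $b/a\to1+v$ with $0\le v\le v_0$, and we may pass to subsequences. Define a vector $S(t)$, indexed by the states matching $c^*$, by

$$S_z(t):=\sum_{s<t}\frac{\mathbf 1\{z_s=z\}(x_s-\theta(z))}{\sqrt{\mu(z)\theta(z)(1-\theta(z))}}.$$

Apply the martingale central limit theorem before time $a$, and again after time $a$ conditionally on the past. Along a subsequence,

$$\Big(G,\ \frac{S(a)}{\sqrt a},\ \frac{S(b)-S(a)}{\sqrt a}\Big)\Rightarrow(G,U,\sqrt v\,V).$$

Here $U$ and $V$ are standard Gaussian vectors and $V$ is independent of $(G,U)$.

Let $E_i$ be the space of vectors $(\sqrt{\mu(z)}f(z))_z$ with $f$ constant on the leaves of $T_i$. The normalised leaf indicators give an orthonormal basis, in which the projection of $S(t)$ has the coordinates $S_c(t)$ of Section 2.3. By (2), the logarithms of the $N$ likelihood ratios converge jointly to the variables $\Phi(E_i)$, where

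$$\Phi(E):=\frac{\|\Pi_E(U+\sqrt vV)\|^2}{2(1+v)}-\frac{\|\Pi_EU\|^2}2-\frac{\dim E}2\log(1+v)$$

and $\Pi_E$ is orthogonal projection. These logarithms are bounded in $L^2$, so the expectation in the lemma converges as well.

Let $E_0$ be the $L$-dimensional space obtained from functions of $J$, and decompose $E_i=E_0\oplus E_i'$ orthogonally. The space $E_i'$ consists of functions of the leaf with conditional mean zero given $J$. By conditional independence, the spaces $E_i'$ are mutually orthogonal. Thus $\Phi(E_i)=\Phi(E_0)+\log\Lambda_i$, where the variables $\Lambda_i:=e^{\Phi(E_i')}$ are independent and identically distributed. Since $\mathbb E\Phi(E_0)=-\frac L2\log(1+v)$, it remains to show that

$$-\mathbb E\log\bar\Lambda\le C,\qquad\bar\Lambda:=\frac1N\sum_{i\in G}\Lambda_i.$$

This is immediate if $v=0$. Otherwise, completing the square shows that, given $U$, the variable $\Lambda_i$ is the density ratio of $\mathcal N(v\Pi_{E_i'}U,\,v(1+v)I)$ to $\mathcal N(0,vI)$, evaluated at $\sqrt v\,\Pi_{E_i'}V$. Consequently

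$$\mathbb E[\Lambda_i\mid U]=1,\qquad\mathbb E\,\Lambda_i\log\Lambda_i=(m-L)\big(v-\tfrac12\log(1+v)\big)\le mv.$$

Since $y\log y\ge-1$, we get $\mathbb E[\Lambda_i\mathbf 1\{\Lambda_i>\sqrt N\}]\le2(mv+1)/\log N\le1/8$.

Put $\Lambda_i':=\min(\Lambda_i,\sqrt N)$. The deficits $1-\mathbb E[\Lambda_i'\mid U]$ are independent, lie in $[0,1]$, and have mean at most $1/8$. By Chebyshev's inequality their sum exceeds $N/4$ with probability at most $64/N$.

Given $(G,U)$, the $\Lambda_i'$ are independent with variance at most $\sqrt N$. Their sum over $G$ therefore falls $N/8$ below its conditional mean with probability at most $64/\sqrt N$. It follows that $\bar\Lambda\ge\frac12-\frac14-\frac18=\frac18$, except with probability $128/\sqrt N$.

On the exceptional event we use Jensen's inequality in the form

$$-\log\bar\Lambda\le\log2+\frac2N\sum_{i=1}^N|\log\Lambda_i|.$$

The variable $\log\Lambda_i$ has mean $-\frac{m-L}2\log(1+v)$ and variance $(m-L)v/(1+v)$, so its $L^2$ norm is at most $\log N$. By Cauchy–Schwarz, the exceptional event contributes at most $CN^{-1/4}\log N\le C$. □

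We can now join many such stretches, paying for one switch in each.

**Theorem 2.** *Run SkipCTS with $K\ge1$ skips and depth $D$ on a record source with $M\ge2K+7$. For every $u>0$ such that $\log N\ge16\big(1+m(e^{2u}-1)\big)$,*
$$\lambda(\mathrm{SkipCTS})\le\frac L2+w+C+\frac1u\Big[\log\frac{BM}u+C+CmB^{-1/8}\Big].$$

The parameter $u$ belongs only to the analysis. The algorithm needs no tuning.

*Proof.* *Reduction to $c^*$.* Consider the tree that reads lags $1,2,3$ for as long as they agree with $0,1,1$. On a disagreement it skips to lag $B$ and stops. This gives at most six leaves, all pure, because $x_t=x_{t-B}$ except at payload times. If all three lags agree, the tree proceeds to $c^*$, reading $K+2$ variables in all. This happens at a fraction $1/M$ of the times. By (1), stopped at $c^*$, and by (2),

$$R_n(\mathrm{SkipCTS})\le C\log n+O(1)+\mathbb E\log\frac{\mu_{c^*}[1,n]}{\xi_{c^*}[1,n]}.\tag{11}$$

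*Comparing each option with its tree.* Within option $q_i$, let $A_i(t)$ be the total weight of the trees that extend $T_i$ without dividing any of its leaves. It is a product of factors $(1+\nu_t)^{-1}$ over the internal nodes of $T_i$ below $c^*$, and of factors $1-\omega_t$ over the leaves. None of these nodes has a skip left, so Lemmas 2 and 3 give

$$\langle-\mathbb E\log A_i(t)\rangle\le CmB^{-1/8}.\tag{12}$$

Each of these trees predicts exactly as $\psi_i$ does. Each stops before the next payload lag, and so reads fewer than $wM$ variables. By (1),

$$q_i[a,b)\ge A_i(a)\,\psi_i[a,b)\prod_{t\in[a,b)\text{ visiting }c^*}\Big(\frac t{t+1}\Big)^{wM}.\tag{13}$$

Over all times up to $n$, the last product costs $w\log n+O(1)$.

*Choosing when to switch.* Let $r:=r(c^*)$, so that $2\le r\le D$. The sharing step at $c^*$ multiplies the weight vector by

$$\frac{t-1/r}{t+1}\,I+\frac1{r(t+1)}\,\mathbf 1\mathbf 1^{\top}.\tag{14}$$

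The product of the first coefficients up to time $n$ is $\Omega(n^{-2})$.

Let $I_j$ be the set of multiples of $M$ in $[e^{ju},e^{(j+1)u})$, and put $\tau_j:=\sum_{a\in I_j}1/a$. Then $\tau_j\to u/M$. Fix $j_0$ such that $I_j$ is nonempty for all $j\ge j_0$, and let $j_1:=\lfloor u^{-1}\log(n+1)\rfloor-1$. Consider all choices of $a_j\in I_j$ for $j_0\le j\le j_1$, with $a_{j_1+1}:=n+1$. In every case $a_{j+1}\le e^{2u}a_j$.

Expand $\xi_{c^*}[1,n]$ using (14). Keep the terms that use the second summand exactly at the last visit before each $a_j$. Visits are $M$ steps apart, so different choices of the $a_j$ give different terms. The stretch before $a_{j_0}$ has bounded length, and hence

$$\xi_{c^*}[1,n]\ge\Omega(n^{-2})\sum_{(a_j)}\ \prod_j\Big(\frac1{Da_j}\sum_{i=1}^Nq_i[a_j,a_{j+1})\Big).$$

Now draw the $a_j$ independently of each other and of the data, with probabilities $1/(a_j\tau_j)$. Jensen's inequality bounds the last term of (11) by

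$$2\log n+O(1)+\sum_j\Big[\log\frac D{N\tau_j}-\mathbb E\log\Big(\frac1N\sum_{i=1}^N\frac{q_i[a_j,a_{j+1})}{\mu_{c^*}[a_j,a_{j+1})}\Big)\Big].\tag{15}$$

*Summing the costs.* In stretch $j$, keep only the set $G$ of the $\lceil N/2\rceil$ indices with the largest $A_i(a_j)$. For $i\in G$,

$$-\log A_i(a_j)\le-\frac2N\sum_{i'=1}^N\log A_{i'}(a_j).$$

The weights are constant between visits, and each gap between visits contains exactly one multiple of $M$. Sampling at the $a_j$ therefore reproduces the logarithmic average in (12). The expectation of the right side, summed over $j$, is thus at most $(CmB^{-1/8}/u+o(1))\log n$.

Insert (13) into (15) and apply Lemma 5 with $v_0=e^{2u}-1$. The terms $\frac L2\log(a_{j+1}/a_j)$ telescope to $\frac L2\log n+O(1)$. There are $u^{-1}\log n+O(1)$ stretches. Since $D\le2NB$, each costs a further $\log(BM/u)+C+o(1)$. Adding these contributions proves the theorem. □

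## 4. Examples

We apply Theorem 2 to two header words. The first shows how close to optimal SkipCTS can come. The second shows how its advantage grows with depth.

### 4.1. Nearly Optimal Redundancy With One Skip

Letting $D$ and then $u$ tend to infinity in Theorem 2 shows that

$$\limsup_{D\to\infty}\lambda(\mathrm{SkipCTS})\le\frac L2+w+C,\tag{16}$$

uniformly in $\theta_1,\dots,\theta_L$. The number of leaves has disappeared from the bound.

For comparison, Rissanen (1984) proved that in a smooth $L$-parameter family with asymptotically normal maximum likelihood estimates, every predictor has $\lambda\ge L/2$ for almost all parameter values. Record sources with fixed $h$ and $M$ form such a family.

**Corollary 1.** *Let $0<\varepsilon\le1$. For infinitely many $L$ there are a header word, a cell length and a depth such that, for all distinct $\theta_1,\dots,\theta_L\in(0,1)$, SkipCTS with one skip satisfies*
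$$\lambda(\mathrm{SkipCTS})\le(1+\varepsilon)L/2.$$
*On the same sources, for every $K$ and at every depth, every $K$-skip tree and every fixed mixture of such trees has $\lambda\ge2^{\varepsilon L/7-K}$.*

*Proof.* Take $M=9$, $g=\lceil5/\varepsilon\rceil$ and $h=10^s\,10^{s+1}\cdots10^{s+g-1}$. Then $L=gs+g(g+1)/2$.

Any $2(s+g)$ consecutive headers contain two successive ones, and the distance between them identifies the position. So $w\le2(s+g)$, and for large $s$ we have $w+C<\varepsilon L/2$. The upper bound follows from (16).

Lemma 4 and (3) give the lower bound $2^{s-K-2}$. Since $g\le6/\varepsilon$, we have $s-2\ge\varepsilon L/7$ for large $s$. □

Thus one skip with switching is exponentially better than $\varepsilon L/14$ skips with weighting.

### 4.2. The Advantage at a Given Depth

**Corollary 2.** *Let $h=10^{L-1}$, $M=2^{8L}$, $1\le K\le L$ and $D\ge2^{36L}$. Then*
$$\lambda(\mathrm{SkipCTS})\le CL\Big(1+\frac{2^L}{\log D}\Big),\qquad\lambda(\mathrm{SkipCTW})\ge2^{L-K-3}.$$

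*Proof.* Here $m<2^L$, so $mB^{-1/8}\le1$. Also $D\ge B^4$, which gives $\log N\ge\max(32,\frac12\log D)$. Choose $u$ by

$$e^{2u}-1=\min\Big(1,\ \frac{\log N}{32m}\Big).$$

The condition of Theorem 2 holds, with $1/u\le C(1+2^L/\log D)$ and $\log(BM/u)\le CL$. This gives the first bound. The second follows from (3) and Lemma 4 with $g=1$. □

For fixed $K$ and large $D$, take $L=\lfloor\log_2\log D\rfloor$. The coefficient of SkipCTS is then at most $C\log\log D$, while that of SkipCTW is at least $2^{-K-4}\log D$. The expected regret of SkipCTS against the best tree in hindsight is consequently negative and of order $\log n$. Any fixed factor of improvement is already reached, for large $L$, at a depth polynomial in the tree size $m$.

## 5. Discussion

Theorems 1 and 2 concern the same sharing rule, and the difference lies in the model class. Without skips, every correct tree refines the smallest one and inherits its estimation error. With skips, correct trees can have nothing in common beyond the true parameters. Our proof exploits this with a number of switches proportional to $\log n$. It sums over their possible times and destinations, so the cost of each switch stays bounded. The usual comparison with one switching sequence would charge about $\log t$ for a switch at time $t$.

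These results are asymptotic in $n$, and the depths involved are very large. We do not claim that they explain benchmark performance. The sources contain deterministic fields, and the lower bounds concern trees with a separate KT estimator at each leaf. We leave open the largest possible advantage at depth $D$, for which Corollary 2 gives only a lower bound.

The sharing rule comes from Herbster & Warmuth (1998), and decreasing rates are treated by Koolen & de Rooij (2013). The closest earlier result in which switching beats Bayesian averaging on stationary data is due to van Erven et al. (2012). Their improved rates occur in nonparametric problems, where ever larger models take over. For two nested parametric models, van der Pas & Grünwald (2018) analyse the risk of estimation after selection by switching. We know of no earlier result in which switching reduces the coefficient of $\log n$ on a fixed source contained in one of finitely many parametric models.

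The underlying idea has relatives elsewhere. Redistribution among independently fluctuating investments or populations can raise the growth rate above that of each component (Marsili et al., 1998; Evans et al., 2013; Steinsaltz & Tuljapurkar, 2018). Here the fluctuations are the predictors' own estimation errors. Reducing such errors by averaging is the principle of bagging (Breiman, 1996), and Minka (2000) stressed that Bayesian averaging does not combine models in this way. The truncation in Lemma 5 is the one used to analyse importance sampling by Chatterjee & Diaconis (2018).

## 6. Conclusion

On a stationary Markov source, switching among ordinary suffix trees adds the mean depth of the true tree, to within one, to the redundancy coefficient. Switching among skip trees can instead remove the cost of exponentially many leaves. SkipCTS can therefore come arbitrarily close to Rissanen's bound on sources where every tree in its model class is exponentially far from it.
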